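\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{A.\arabic{assump}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\hBR}{\widehat{\mathrm{BR}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Nash Seeking in Monotone Multi-Player Games with Inexact Reaction Models: Quasi-Polynomial Upper and Lower Query Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner often knows the costs of some agents and has only an approximate best-response map for the others. This paper asks how many evaluations of that map are needed to bring every player about as close to optimality as the map is accurate. We consider $n$ modeled players with convex costs and decoupled compact convex feasible sets of diameter at most $D$. Their reduced gradient operator is monotone and $L$-Lipschitz, and the reaction model perturbs each player's gradient by at most $\varepsilon$. We give a deterministic iteration that makes every player's Nash residual at most $3\varepsilon$ with $(2+nLD/\varepsilon)^{O(\log 2n)}$ queries. Our main result is that a quasi-polynomial cost is unavoidable. For every constant $C\ge1$ and $\varepsilon=n^{-5}$, any randomized algorithm needs $n^{\Omega(\log n/\log\log n)}$ queries to reach residual $C\varepsilon$. This holds even when the known costs are quadratic, the true response map is a contraction, and the dimension and the inverse contraction margin are polynomial in $n$. On this class, the smallest error amplification attainable with polynomially many queries lies between $(\log n)^{1/4-o(1)}$ and $O(\log^2 n)$.
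\end{abstract}

\section{Introduction}

A fleet of automated vehicles in mixed traffic knows its own objectives, but it can only predict how the surrounding drivers will react. Rabbani, Mojahed, and Nazari proposed to compute Nash equilibria under such asymmetric information by replacing the opponent's optimization problem with a best-response map \cite{RMN0,RMN}. For two players, they proved that a projected gradient-response iteration converges linearly under a dominance condition, and that a map with uniform error $\varepsilon$ leaves the iterates within $O(\varepsilon)$ of the equilibrium \cite{RMN}. The constant in this bound diverges as the dominance margin closes. They name multi-player games and weaker conditions as open directions.

With many players, both the data and the goal are naturally stated player by player. Each reaction model has its own accuracy $\varepsilon$, and an approximate equilibrium must leave no single player with a large incentive to deviate. Information is not the obstacle here, because any equilibrium of the modeled game is an $O(\varepsilon)$-equilibrium of the true one in this sense. However, model error can destroy the monotonicity that makes the true game tractable. The question is whether a profile of that quality can still be found efficiently.

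One line of work studies monotone problems with exact evaluations, where residual $\varepsilon$ takes about $1/\varepsilon$ of them \cite{Dia20,CZ}. Extensions cover unbiased noise \cite{CL} and relative errors that are small in terms of the condition number \cite{Vasin}. These analyses are Euclidean, as is that of \cite{RMN}. They see $n$ individual errors as a single error of size $\sqrt n\,\varepsilon$, and they do not prevent the residual from concentrating on one player.

A second line studies maps that fail to be nonexpansive. Fixed points then take exponentially many queries \cite{HPV}. For accuracy $\varepsilon$, the transition occurs at Lipschitz constant $1+\Theta(\varepsilon)$ \cite{Dia25,Ana}. Those lower bounds apply when the requested accuracy is finer than the available bound on the distance to a contraction. Here the requested residual is an arbitrarily large constant multiple of the model error.

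The contributions are as follows. They concern games with decoupled compact convex feasible sets and a monotone Lipschitz reduced operator.
\begin{itemize}
\item A gradient-response iteration with memory makes every player's residual at most $(2+\gamma)\varepsilon$, for any fixed $\gamma>0$, in quasi-polynomially many queries. No dominance margin is needed (Theorem~\ref{thm:upper}).
\item Polynomially many queries suffice if a product of two logarithms replaces the constant factor (Theorem~\ref{thm:poly}).
\item No algorithm attains a constant factor with polynomially many queries, even under strict dominance (Theorem~\ref{thm:lower}). For $n^{-\ln n}\le\varepsilon\le n^{-5}$, the exponent in Theorem~\ref{thm:upper} is optimal up to a factor $O(\log\log n)$. This is the main result.
\end{itemize}

Several tools are borrowed. The memory weights are those of a fractional difference \cite{Lubich}. The enlarged stability sector of fractional dynamics is classical \cite{Matignon}, and we use monotonicity through a multiplier of Zames--Falb type \cite{ZF}. Theorem~\ref{thm:poly} adapts recursive regularization \cite{AZ,CL} to a non-Euclidean norm. The lower bound uses the standard device of disclosing random directions gradually \cite{NY,CDHS}, a random cover of independent sets as in \cite{Lok}, and the quadratic encoding of a fixed-point problem used in \cite{Ana}. To our knowledge, its monotone operator and the resulting quasi-polynomial barrier are new.

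\section{Problem Formulation and Information Structure}
\label{sec:problem}

There are $n$ \emph{modeled} players. Player $i$ chooses $x_i\in\X_i\subset\R^{d_i}$ and has a known cost $J_i(x,y)$, where $x\in\X=\prod_i\X_i$ and $y$ collects the actions of the \emph{unmodeled} players. These react through a single-valued map $y=\BR(x)$, at which each of them plays a best response. The planner can evaluate only an approximation $\hBR$, which need not be continuous. One evaluation at a point of $\X$ is a \emph{query}. Define
\[
G_i(x)=\nabla_{x_i}J_i(x,\BR(x)),\qquad \widehat G_i(x)=\nabla_{x_i}J_i(x,\hBR(x)),
\]
where the gradient is taken with $y$ fixed. Norms without a subscript are Euclidean.

\begin{assump}\label{a1}
Each $\X_i$ is nonempty, convex, and compact, with diameter at most $D>0$. Each $J_i$ is convex and differentiable in $x_i$.
\end{assump}

\begin{assump}\label{a2}
The reduced operator $G=(G_1,\dots,G_n)$ is monotone and $L$-Lipschitz on $\X$, with $L>0$.
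\end{assump}

\begin{assump}\label{a3}
For a known $\varepsilon>0$, $\|\widehat G_i(x)-G_i(x)\|\le\varepsilon$ for all $i$ and all $x\in\X$.
\end{assump}

To relate these assumptions to \cite{RMN}, suppose that the stacked partial gradients are $\mu$-strongly monotone and $L_1$-Lipschitz in $x$ and $L_{12}$-Lipschitz in $y$, and that $\BR$ is $L_2$-Lipschitz. Then $G$ is $(L_1+L_{12}L_2)$-Lipschitz, and
\[
\ip{G(x)-G(x')}{x-x'}\ge(\mu-L_{12}L_2)\|x-x'\|^2 .
\]
Thus the dominance condition $\mu>L_{12}L_2$ implies Assumption~\ref{a2}, and so does equality.

With $\mathcal N$ denoting the normal cone, the \emph{Nash residual} is
\[
R(x)=\max_{i}\ \operatorname{dist}\bigl(0,\;G_i(x)+\mathcal N_{\X_i}(x_i)\bigr).
\]
At the profile $(x,\BR(x))$, no player can gain more than $D\,R(x)$ by deviating. We call $R(x)/\varepsilon$ the \emph{amplification}. Auxiliary symbols below are local to their sections.

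\section{Gradient--Response Iteration with Memory \& Constant Amplification}
\label{sec:upper}

Fix $\gamma\in(0,1]$ and set
\[
\zeta=\frac{\gamma}{100},\quad p=\frac{6\ln(2n)}{\gamma},\quad p'=\frac p{p-1},\quad s=\frac{\zeta}{2p},\quad V=\Bigl(1+\frac\gamma2\Bigr)\varepsilon,\quad \eta=\frac{\zeta\varepsilon}{2L}.
\]
Define weights by $(1-z)^s=1-\sum_{j\ge1}w_jz^j$. They are positive and sum to one. Their tails satisfy
\[
h_j:=\sum_{l>j}w_l=\prod_{l=1}^j\Bigl(1-\frac sl\Bigr)\le(j+1)^{-s}.
\]
Let $\psi(t)=\int_0^t\max\{\tau^{1/(p-1)},\tau\}\,d\tau$. Choose $x^0\in\X$, put $x^k=x^0$ for $k<0$, and iterate for $k\ge1$:
\begin{equation}\label{eq:iter}
\bar x^k=\sum_{j\ge1}w_jx^{k-j},\qquad
x_i^k=\operatorname*{arg\,min}_{x_i\in\X_i}\Bigl\{\ip{\widehat G_i(x^{k-1})}{x_i}+V\eta\,\psi\bigl(\|x_i-\bar x_i^k\|/\eta\bigr)\Bigr\}.
\end{equation}
Each step uses one query. Stop as soon as
\begin{equation}\label{eq:stop}
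\max_i\|x_i^k-\bar x_i^k\|\le\eta\quad\text{and}\quad\|x^k-x^{k-1}\|\le2\eta .
\end{equation}

\begin{theorem}[Constant amplification]\label{thm:upper}
Under Assumptions~\ref{a1}--\ref{a3}, iteration \eqref{eq:iter} stops within
\[
N=\Bigl\lceil\bigl(8nLD/(\zeta^2\varepsilon)\bigr)^{1/s}\Bigr\rceil\ \text{queries},\qquad 1/s=1200\,\gamma^{-2}\ln(2n),
\]
at a point with $R(x^k)\le(2+\gamma)\varepsilon$.
\end{theorem}

For a sequence of profiles, write $\|f\|_r=(\sum_{k,i}\|f_i^k\|^r)^{1/r}$ and $(\mathcal Df)^k=f^k-\sum_jw_jf^{k-j}$. Let $\mathcal L=(\mathcal D+\mathcal D^*)/2$.

We use the sharp form of M.~Riesz's inequality \cite{BK}. For $1<r\le2$, convolution with the kernel $1/k$, $k\ne0$, has norm $\pi\cot(\pi/(2r'))\le 2r'$ on $\ell_r(\mathbb Z)$, where $r'=r/(r-1)$. The same bound holds for sequences with values in a Euclidean space \cite{MZ}.

\begin{lemma}\label{lem:riesz}
For finitely supported $f$ and $r\in\{p',2\}$, we have $\|(\mathcal L-\mathcal D)f\|_r\le\zeta\|\mathcal Df\|_r$.
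\end{lemma}

\begin{proof}
On $0<\omega<2\pi$, the symbol $(1-e^{\mathrm i\omega})^s$ of $\mathcal D$ has argument $s(\omega-\pi)/2$. Hence $\mathcal D^*=\mathcal K\mathcal D$, where $\mathcal K$ has symbol $e^{\mathrm is(\pi-\omega)}$ and kernel $\sin(\pi s)/(\pi(k+s))$. The kernel of $\mathcal K-I$ differs from the kernel $\sin(\pi s)/(\pi k)$, $k\neq0$, by a sequence of $\ell_1$ norm at most
\[
\frac{\pi^2s^2}6+\sum_{k\ne0}\frac{s^2}{|k|\,|k+s|}\le9s^2 .
\]
So $\mathcal K-I$ has norm at most $2ps+9s^2\le2\zeta$. Finally, $\mathcal L-\mathcal D=\frac12(\mathcal K-I)\mathcal D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Translate so that $x^0=0$, and run \eqref{eq:iter} for $N$ steps without stopping. Optimality gives $\nu_i^k\in\mathcal N_{\X_i}(x_i^k)$ such that, for $1\le k\le N$,
\[
x^k-\bar x^k=-\eta f^k,\qquad f_i^k=\min\{\|v_i^k\|^{p-2},1\}\,v_i^k,\qquad v^k=\bigl(\widehat G(x^{k-1})+\nu^k\bigr)/V .
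\]
Put $u^k=G(x^k)+\nu^k=V(v^k-e^k+b^k)$, where
\[
Ve^k=\widehat G(x^{k-1})-G(x^{k-1}),\qquad Vb^k=G(x^k)-G(x^{k-1}).
\]
If \eqref{eq:stop} holds, then all $\|v_i^k\|\le1$. In that case $R(x^k)\le V+\varepsilon+2L\eta\le(2+\gamma)\varepsilon$.

Let $S=\ip vf=\sum_{k,i}\min\{\|v_i^k\|^p,\|v_i^k\|^2\}$. Termwise comparison gives $\|f\|_r\le S^{1/r}$ for $r\in\{p',2\}$. The increments of $x$ are the causal convolution of $-\eta f$ with the coefficients of $(1-z)^{1-s}$, whose $\ell_1$ norm is $2$. Therefore
\begin{equation}\label{eq:lag}
\sum_{k=1}^N\|x^k-x^{k-1}\|^2\le4\eta^2S,\qquad \|b\|_2\le\zeta S^{1/2}.
\end{equation}
If $S<N/2$, each test in \eqref{eq:stop} fails at fewer than $N/2$ steps, and the theorem follows. Suppose instead that $S\ge N/2$.

Let $\tilde x$ equal $x$ on $\{1,\dots,N\}$ and zero elsewhere. Since $G+\mathcal N_\X$ is monotone,
\begin{equation}\label{eq:mult}
0\le\frac12\sum_{1\le l<k\le N}w_{k-l}\ip{u^k-u^l}{x^k-x^l}
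=\sum_{k=1}^N\Bigl\langle u^k,\ (\mathcal L\tilde x)^k-\frac{h_{k-1}+h_{N-k}}2\,x^k\Bigr\rangle .
\end{equation}
Write the second argument of the last inner product as $-\eta(f^k+g^k)$.

We next bound $g$. Let $r\in\{p',2\}$ and $E_r=D(2nN)^{1/r}N^{-s}$. Since $\sum_{j<N}h_j^r\le2N^{1-rs}$, the term containing $h$ in \eqref{eq:mult} has $r$-norm at most $E_r$. The sequence $\mathcal D\tilde x$ vanishes for $k\le0$ and equals $-\eta f$ on $\{1,\dots,N\}$. At time $N+1+j$, each of its blocks has norm at most $D(h_j-h_{j+N})$. This tail also has $r$-norm at most $E_r$, because $(h_j-h_{j+N})^r\le h_j^r-h_{j+N}^r$. The choice of $N$ and $S\ge N/2$ give $E_r\le4nDN^{-s}S^{1/r}\le\zeta\eta S^{1/r}$. By Lemma~\ref{lem:riesz},
\[
\|g\|_r\le\zeta\bigl(\|f\|_r+E_r/\eta\bigr)+E_r/\eta\le3\zeta S^{1/r}.
\]

The blocks of $v$ with norm at most one have total $p$-norm at most $S^{1/p}$. The others have total $2$-norm at most $S^{1/2}$. H\"older's inequality thus gives $|\ip vg|\le6\zeta S$. Assumption~\ref{a3} gives
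\[
\|e\|_p\le\frac\varepsilon V(2nS)^{1/p}=\frac{\exp(\gamma/6)}{1+\gamma/2}\,S^{1/p}\le\Bigl(1-\frac\gamma7\Bigr)S^{1/p}.
\]
Inequality \eqref{eq:mult} says that $\ip{v-e+b}{f+g}\le0$. Together with \eqref{eq:lag}, this yields
\[
S\le|\ip vg|+\|e\|_p\|f+g\|_{p'}+\|b\|_2\|f+g\|_2
\le\Bigl[6\zeta+(1+3\zeta)\Bigl(1-\frac\gamma7+\zeta\Bigr)\Bigr]S<S,
\]
a contradiction.
\end{proof}

The logarithm in the exponent has a simple origin. Controlling the worst of $n$ players calls for $p\approx\log n$. Riesz's constant then restricts the order of the memory to $s\approx1/\log n$, and the transient decays as $N^{-s}$.

\section{Polylogarithmic Amplification with Polynomially Many Queries}

\begin{theorem}[Polynomial query budget]\label{thm:poly}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $\|G_i\|\le M$ on $\X$ for all $i$, and put $\kappa=2+\max\{LD,M\}/\varepsilon$. A deterministic algorithm finds a point with $R=O(\varepsilon\log(2n)\log(n\kappa))$ using $(n\kappa)^{O(1)}$ queries.
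\end{theorem}

\begin{proof}
Let $p=2+\ln n$, $p'=p/(p-1)$, and $|x|=(\sum_i\|x_i\|^{p'})^{1/p'}$. The error $\widehat G-G$ has dual norm at most $3\varepsilon$. Let $\Psi=\nabla\frac12|\cdot|^2$. Then $\Psi(x)$ has dual norm $|x|$, and
\[
\ip{\Psi(x)}x=|x|^2,\qquad \ip{\Psi(x)-\Psi(x')}{x-x'}\ge|x-x'|^2/p .
\]
The inequality is the $2$-uniform convexity of $L_{p'}$ \cite{BCL}, into which this normed space embeds isometrically.

Set $\alpha=1/(L\sqrt n)$ and $r_j=2^{-j}nD$. Let $l\ge1$ be least with $r_l\le\alpha\varepsilon$, so that $l=O(\log(n\kappa))$. Starting from $G^0=G$ and any $x^0\in\X$, define
\[
G^j=G^{j-1}+(6p\varepsilon/r_j)\,\Psi(\cdot-x^{j-1}),
\]
and let $z^j$ be a zero of $G^j+\mathcal N_\X$. We maintain $|x^j-z^j|\le r_j$, which holds for $j=0$.

At stage $j\le l$, take $T$ projected gradient steps $\xi^t$ along $\widehat G^j:=G^j+\widehat G-G$. With the usual constant stepsize, the regret bound of \cite{Zin} gives
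\[
\frac1T\sum_t\ip{\widehat G^j(\xi^t)}{\xi^t-z^j}\le\frac{\sqrt nD\sup_\X\|\widehat G^j\|}{\sqrt T}\le3\varepsilon r_j
\]
for some $T=(n\kappa)^{O(1)}$. With $\rho_t=|\xi^t-z^j|$, each summand is at least $6\varepsilon\rho_t^2/r_j-3\varepsilon\rho_t$. By Jensen's inequality, the mean of the $\rho_t$ is at most $r_j$. We take $x^j$ to be the mean of the $\xi^t$.

Monotonicity of $G^{j-1}+\mathcal N_\X$ gives $\ip{\Psi(z^j-x^{j-1})}{z^j-z^{j-1}}\le0$. Hence $|z^j-x^{j-1}|\le|z^{j-1}-x^{j-1}|\le r_{j-1}$, and $|x^j-x^{j-1}|\le3r_j$. It follows that $|z^l-x^{j-1}|\le6r_j$ for all $j\le l$. Summing the regularizers gives $R(z^l)\le36pl\varepsilon$.

Output $x^+=\Pi_\X(x^l-\alpha\widehat G(x^l))$. Choose $\nu\in\mathcal N_\X(z^l)$ with $\|G_i(z^l)+\nu_i\|\le R(z^l)$ for all $i$. Comparing $x^+$ with $z^l=\Pi_\X(z^l+\alpha\nu)$, and using $\|x^l-z^l\|\le\alpha\varepsilon$, we obtain $\|x_i^+-x_i^l\|\le\alpha(R(z^l)+4\varepsilon)$. Therefore
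\[
R(x^+)\le\max_i\|x_i^+-x_i^l\|/\alpha+\varepsilon+L\|x^+-x^l\|\le2R(z^l)+9\varepsilon.\qedhere
\]
\end{proof}

\section{Limits of Robustness to Inexact Response Maps}
\label{sec:lower}

We now show that no algorithm combines the amplification of Theorem~\ref{thm:upper} with the budget of Theorem~\ref{thm:poly}. Let each $\X_i$ be the unit ball of $\R^d$, and pair modeled player $i$ with one unmodeled player, who chooses $y_i$ in the ball of radius $n$. Their costs are
\begin{equation}\label{eq:game}
J_i(x,y)=\tfrac12\|x_i-y_i\|^2\qquad\text{and}\qquad\tfrac12\|y_i-\BR_i(x)\|^2,
\end{equation}
respectively. Here $G(x)=x-\BR(x)$ and $\mu=L_1=L_{12}=1$. If $\BR$ is a contraction, the dominance condition holds, and so do Assumptions~\ref{a1}--\ref{a2} with $L=D=2$.

\begin{theorem}[Quasi-polynomial lower bound]\label{thm:lower}
There are absolute constants $c_0>0$ and $n_0$ with the following property. Let
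\[
n\ge n_0,\qquad 1\le C\le(\ln n)^{1/4},\qquad n^{-\ln n}\le\varepsilon\le n^{-5},\qquad d=\lceil\varepsilon^{-13}\rceil .
\]
Consider any randomized algorithm that outputs a point of $\X$ after fewer than
\[
(1/\varepsilon)^{\,c_0\ln n/(C^4\ln\ln n)}
\]
queries. There are a game \eqref{eq:game} with $(1-\frac{\varepsilon}{4n})$-Lipschitz $\BR$, and a fixed map $\hBR$ with $\|\hBR_i-\BR_i\|\le\varepsilon$ on $\X$ for all $i$, on which the output has $R>C\varepsilon$ with probability at least $0.99$.
\end{theorem}

At $\varepsilon=n^{-5}$, Theorems~\ref{thm:upper} and~\ref{thm:lower} place the complexity of any fixed amplification $C>2$ on this class between $n^{\Omega(\log n/\log\log n)}$ and $n^{O(\log n)}$. A polynomial budget forces amplification $\Omega((\log n/\log\log n)^{1/4})$, while Theorem~\ref{thm:poly} attains $O(\log^2n)$.

The idea is to label each variable by a time interval $[a,b)$. The variable can contribute to the residual from time $a$ on, but the model withholds its direction until time $b$. A player who owns only variables with disjoint intervals has at most one contribution withheld at any time, so its model error is small. Nevertheless, at every point the algorithm can reach, some player has a large residual, typically from $m$ such contributions at once.

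\subsection*{A. Parameters and assignment of variables to players}

Throughout, $n$ is sufficiently large. Set
\[
m=\lceil500C^2\rceil,\quad q=\lfloor n^{1/(4m)}\rfloor,\quad H=\Bigl\lfloor\frac{\ln(1/\varepsilon)}{70m\ln\ln n}\Bigr\rfloor,\quad N=q^H,\quad \ell=2mH,\quad\alpha=\frac\varepsilon2 .
\]
Uniformly over the allowed $C$ and $\varepsilon$, we have $H\to\infty$ and $\ell\le\ln^2n$, and $q$ exceeds every fixed power of $\ln n$. Moreover,
\[
\ln N\ge c_0\ln(1/\varepsilon)\ln n/(C^4\ln\ln n)
\]
for an absolute $c_0>0$. It thus suffices to defeat $N-1$ queries.

For $0\le k<H$, an \emph{interval of class $k$} is a triple $(k,a,b)$ with
\[
a,b\in q^k\mathbb Z,\qquad 0\le a\le b\le N,\qquad b-a\le(q+1)q^k .
\]
It represents the possibly empty set $[a,b)$. Let $\mathcal I$ be the set of these triples. For each $t$, at most $Q=H(q+2)^2$ of them satisfy $a\le t\le b$. Let $\mathcal C=\{1,\dots,\ell\}\times\mathcal I$. An index $c\in\mathcal C$ has a \emph{level} $j_c\in\{1,\dots,\ell\}$ and endpoints $a_c,b_c$. Note that $\ln|\mathcal C|=O(\ln^3n)$. Put
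\[
\sigma=\frac1{16\ln(1+4|\mathcal I|)},\qquad K=\Bigl(1+\frac{1080}\sigma\Bigr)^2,\qquad\theta_j=n^{-2}K^{-j}.
\]
Then $K\le\ln^7n$, so $K^\ell\le\varepsilon^{-1/5}$. Since $4\ell Q\le n$ and $n^4\le\varepsilon^{-4/5}$, we obtain
\begin{equation}\label{eq:small}
n\alpha/\theta_\ell\le1/(8\ell Q).
\end{equation}

\begin{lemma}\label{lem:cover}
There are sets $S_1,\dots,S_{n-1}\subset\mathcal C$ such that:
\begin{enumerate}
\item[(a)] Distinct members of any one $S_i$ have disjoint intervals.
\item[(b)] For all integers $0=\tau_0\le\tau_1\le\dots\le\tau_\ell<N$, some $S_i$ has $m$ members $c$ with $a_c\le\tau_{j_c-1}$ and $b_c\ge\tau_{j_c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the $\tau_j$, assign to level $j$ the least $k\ge0$ with $\tau_j-\tau_{j-1}<q^{k+1}$. Round $\tau_{j-1}$ down and $\tau_j$ up to multiples of $q^k$. This gives an interval of class $k$. Some class $k$ is assigned to at least $2m$ levels.

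If $k=0$, no rounding occurs, and the intervals of these levels are disjoint. If $k\ge1$, keep every second one of these levels. Two kept levels are separated by a discarded one, whose gap is at least $q^k$, so their rounded intervals are disjoint. It therefore suffices to cover every $m$-subset of $\mathcal C$ whose intervals have one class and are pairwise disjoint.

Fix a class, and call two of its indices adjacent if their intervals meet. Every index has at most $\Delta=2\ell(q+1)^2$ neighbors. Mark indices independently with probability $1/\Delta$, and keep the marked ones that have no marked neighbor. The resulting set satisfies (a). It contains a given independent $m$-set with probability at least
\[
\Delta^{-m}(1-1/\Delta)^{m\Delta}\ge(4\Delta)^{-m}.
\]
By a union bound, some $\lceil(4\Delta)^m(1+m\ln|\mathcal C|)\rceil$ such sets cover all independent $m$-sets. Since $(4\Delta)^m\le q^{3m}\le n^{3/4}$, the total over the $H$ classes is less than $n$. Pad the list with empty sets.
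\end{proof}

\subsection*{B. A monotone operator}

For $z\in\R^{\mathcal C}$, let $z^j$ be its part at level $j$. Define
\[
Z=\{z\ge0:\ \|z^j\|_1\le4\text{ for all }j\},\qquad T_j(t)=\sum_{c:\ j_c\le j,\ b_c\ge t}z_c .
\]
Let $\chi(r)=\min\{1,\max\{0,8r-1\}\}$. The \emph{activation} of $c$ is $\beta_c=1$ if $a_c=0$, and $\beta_c=\chi(T_{j_c-1}(a_c-1))$ otherwise. It depends only on earlier levels. For $z\in Z$, set
\[
F_c(z)=\beta_c\Bigl(-1+\sum_{c':\,j_{c'}=j_c}\bigl(1+\operatorname{sgn}(b_{c'}-b_c)\bigr)\beta_{c'}z_{c'}\Bigr)+\sigma\ln\bigl(1+|\mathcal I|z_c\bigr).
\]
The logarithmic term lies in $[0,\frac1{16}]$, and the sign matrix is skew-symmetric. With $\rho=\sum_{j_c=j}\beta_cz_c$, it follows that
\begin{equation}\label{eq:F}
F_c\ge-\beta_c,\qquad \ip{F^j}{z^j}\ge\rho^2-\rho\ge-\tfrac14 .
\end{equation}

\begin{lemma}\label{lem:mono}
For $z,z'\in Z$, we have $\sum_j\theta_j\ip{F^j(z)-F^j(z')}{z^j-z'^j}\ge0$.
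\end{lemma}

\begin{proof}
Let $\delta_j=\|z^j-z'^j\|_1$. First hold the activations at level $j$ fixed. The affine part of $F^j$ then contributes a square to the inner product. By Cauchy--Schwarz, the logarithmic part contributes at least
\[
\sigma\sum_{j_c=j}\frac{(z_c-z_c')^2}{|\mathcal I|^{-1}+z_c+z_c'}\ge\frac\sigma9\,\delta_j^2 .
\]
Next, the activations at $z$ and $z'$ differ by at most $8\sum_{l<j}\delta_l$. Changing every activation by at most $\omega$ changes $F_c$ by at most $7\omega+8\omega$. Hence
\[
\ip{F^j(z)-F^j(z')}{z^j-z'^j}\ge\frac\sigma9\delta_j^2-120\,\delta_j\sum_{l<j}\delta_l .
\]
With $\tilde\delta_j=\theta_j^{1/2}\delta_j$, we have
\[
\sum_{l<j}\theta_j\delta_j\delta_l=\sum_{l<j}K^{-(j-l)/2}\tilde\delta_j\tilde\delta_l\le\frac1{\sqrt K-1}\sum_j\tilde\delta_j^2 .
\]
The claim follows because $120/(\sqrt K-1)=\sigma/9$.
\end{proof}

Put $S_n=\mathcal C$, and give player $i$ one variable $\xi_{i,c}$ for each $c\in S_i$. Players $i<n$ add mass to $z$, and player $n$ removes it. With $\omega_i=1$ for $i<n$ and $\omega_n=-n^2$, define
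\[
z_c(\xi)=\theta_{j_c}^{-1}\sum_{i:\,c\in S_i}\omega_i\xi_{i,c},\qquad
\Xi=\{\xi\ge0:z(\xi)\in Z\},\qquad
\Phi_{i,c}(\xi)=\omega_iF_c(z(\xi))+\tfrac1{16}.
\]
The role of player $n$ is to keep the multipliers of the constraints $\|z^j\|_1\le4$ small. By Lemma~\ref{lem:mono}, the continuous map $\Phi$ is monotone on the polyhedron $\Xi$. Let $\mathcal A=\Phi+\mathcal N_\Xi$. Every $g\in\mathcal A(\xi)$ has the form
\begin{equation}\label{eq:kkt}
g_{i,c}=\omega_iu_c+\tfrac1{16}-\nu_{i,c},\qquad u_c=F_c+\lambda_{j_c}-\nu_c,
\end{equation}
with nonnegative multipliers satisfying $\nu_{i,c}\xi_{i,c}=\nu_cz_c=\lambda_j(4-\|z^j\|_1)=0$. By \eqref{eq:F},
\begin{equation}\label{eq:coer}
\ip{u^j}{z^j}\ge4\lambda_j-\tfrac14,\qquad
\ip g\xi=\tfrac1{16}\|\xi\|_1+\sum_j\theta_j\ip{u^j}{z^j}\ge\tfrac1{16}\|\xi\|_1-1 .
\end{equation}

\begin{lemma}\label{lem:chain}
Let $t\in\{0,\dots,N-1\}$ and $g\in\mathcal A(\xi)$. Suppose that $\xi_{i,c}+\alpha g_{i,c}=0$ whenever $b_c\ge t$.
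\begin{enumerate}
\item[(a)] If $b_c\ge t$ and $\xi_{i,c}\ne0$, then $i<n$, $a_c\le t$, and $\xi_{i,c}\le\alpha$.
\item[(b)] If $|g_{n,c}|\le n^2/32$ for all $c$, then some $i<n$ has $m$ indices $c\in S_i$ with $g_{i,c}\le-\frac14$ and $\xi_{i,c}\le n^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $b_c\ge t$. If $\xi_{i,c}>0$, then $\omega_iu_c+\frac1{16}=g_{i,c}<0$, so $\omega_iu_c<0$. Thus $\xi_{n,c}>0$ would force $\xi_{i,c}=0$ for all $i<n$, and hence $z_c<0$. So $\xi_{n,c}=0$.

If $\xi_{i,c}>0$ for some $i<n$, then $z_c>0$ and $u_c\ge F_c\ge-\beta_c$. In all cases, therefore, $\xi_{i,c}\le\alpha\beta_c$. By \eqref{eq:small}, $z_c\le\beta_c/(8\ell Q)$.

We show by induction that $T_j(t)\le j/(8\ell)$, starting from $T_0=0$. The bound for $j-1$ gives $\beta_c=0$ for every $c$ at level $j$ with $a_c>t$. At most $Q$ indices at that level satisfy $a_c\le t\le b_c$, and together they add at most $1/(8\ell)$. This completes the induction and proves (a).

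(b) By \eqref{eq:kkt}, $n^2u_c\le\frac1{16}-g_{n,c}$, so $u_c\le\frac1{16}$ for all $c$. Hence $\ip{u^j}{z^j}\le\frac14$, and \eqref{eq:coer} gives $\lambda_j\le\frac18$.

Let $\tau_j$ be the least integer $\tau\ge0$ with $T_j(\tau)\le\frac14$. The induction above gives $0=\tau_0\le\dots\le\tau_\ell\le t$. Take the player $i$ and the $m$ indices from Lemma~\ref{lem:cover}(b). For each of these indices, $a_c\le\tau_{j_c-1}$ gives $\beta_c=1$. Also, $b_c\ge\tau_{j_c}$ bounds the sum in $F_c$ by $2T_{j_c}(\tau_{j_c})\le\frac12$. Consequently
\[
u_c\le-1+\tfrac12+\tfrac1{16}+\tfrac18=-\tfrac5{16},\qquad g_{i,c}\le-\tfrac14 .
\]
If $\xi_{n,c}>0$, then $g_{n,c}=-n^2u_c+\frac1{16}>n^2/32$, which is excluded. So $\xi_{i,c}\le\theta_{j_c}z_c\le n^{-2}$.
\end{proof}

\subsection*{C. The game and its reaction model}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Lambda=16n/\alpha$ and $\delta=\alpha^2/(16\Lambda)$. Draw independent uniform unit vectors $\phi_{i,c}\in\R^d$, one for each variable, and define $(U\xi)_i=\sum_c\xi_{i,c}\phi_{i,c}$.

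Call the draw \emph{good} if $|\ip{\phi_{i,c}}{\phi_{i,c'}}|\le\delta^2/3$ for all $i$ and all $c\ne c'$. For a good draw, Gershgorin's theorem gives
\begin{equation}\label{eq:bessel}
\sum_{c\in E}\ip{\phi_{i,c}}v^2\le2\|v\|^2\qquad\text{for all }v\in\R^d\text{ and }E\subset S_i\text{ with }|E|\le3/\delta^2 .
\end{equation}
Steps 1--3 assume a good draw.

\emph{Step 1: The true response.}
For $x\in\X$, let $\xi$ solve
\begin{equation}\label{eq:true}
U^\top(x-U\xi)\in\alpha\mathcal A(\xi),
\end{equation}
and set $B(x)=U\xi$. This is a variational inequality for a continuous map on the closed convex set $\Xi\ni0$. By \eqref{eq:coer}, the inner product of that map with $\xi$ is positive for all large $\xi$, so a solution exists \cite{FP}. Monotonicity of $\mathcal A$ gives, for any choice of solutions,
\[
\|B(x)-B(x')\|^2\le\ip{B(x)-B(x')}{x-x'} .
\]
Thus $B$ is well defined and nonexpansive. Pairing \eqref{eq:true} with $\xi$ gives
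\[
\alpha\bigl(\tfrac1{16}\|\xi\|_1-1\bigr)\le\ip x{B(x)}-\|B(x)\|^2\le n/4 .
\]
Hence $\|\xi\|_1\le\Lambda$ and $\|B(x)\|\le\sqrt n+1\le n$. Define $\BR=(1-\frac\alpha{2n})B$. It has the required Lipschitz constant, and $\|\BR-B\|\le\alpha/2$.

\emph{Step 2: The reaction model.}
Obtain $h$ from $U^\top x$ by setting to zero every entry of absolute value at most $\delta$. By \eqref{eq:bessel}, each player retains at most $2/\delta^2$ entries, and $\|h\|^2\le2n$. Let $\bar\xi$ be the unique solution of the strongly monotone problem
\[
h=\bar\xi+\alpha g,\qquad g\in\mathcal A(\bar\xi).
\]
Since $\alpha\ip g{\bar\xi}\le\|h\|^2/4$, inequality \eqref{eq:coer} gives $\|\bar\xi\|_1\le\Lambda$. Put $r=x-U\bar\xi$. Then
\begin{equation}\label{eq:near}
\|U^\top r-\alpha g\|_\infty\le\delta+\delta^2\Lambda/3\le2\delta .
\end{equation}
Monotonicity of $\mathcal A$ at $\xi$ and $\bar\xi$ gives
\[
\|U(\xi-\bar\xi)\|^2\le\ip{U^\top r-\alpha g}{\xi-\bar\xi}\le4\delta\Lambda=\alpha^2/4 .
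\]
Therefore
\begin{equation}\label{eq:close}
\|G(x)-r\|=\|\BR(x)-U\bar\xi\|\le\alpha .
\end{equation}

Let $t(x)$ be the least integer $t\ge0$ such that $h_{i,c}=0$ whenever $b_c\ge t$. If $t(x)\ge N$, set $\hBR(x)=\BR(x)$. Otherwise, set
\begin{equation}\label{eq:model}
\hBR_i(x)=\sum_{c\in S_i:\ b_c\le t(x)}\bar\xi_{i,c}\,\phi_{i,c}.
\end{equation}
By Lemma~\ref{lem:chain}(a), a nonzero term of $(U\bar\xi)_i$ omitted from \eqref{eq:model} has $i<n$, $t(x)\in[a_c,b_c)$, and norm at most $\alpha$. By Lemma~\ref{lem:cover}(a), each player has at most one such term. With \eqref{eq:close}, this proves $\|\hBR_i-\BR_i\|\le2\alpha=\varepsilon$.

\emph{Step 3: If $t(x)<N$, then $R(x)>C\varepsilon$.}
Suppose instead that $R(x)\le2C\alpha$. By \eqref{eq:close}, there are numbers $\rho_i\ge0$, equal to zero unless $\|x_i\|=1$, with
\[
\|r_i+\rho_ix_i\|\le3C\alpha\qquad\text{for all }i.
\]
By \eqref{eq:coer} and \eqref{eq:near},
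\[
\ip rx=\|r\|^2+\ip{U^\top r}{\bar\xi}\ge-\alpha-2\delta\Lambda\ge-2\alpha .
\]
It follows that $\sum_i\rho_i=\sum_i\ip{r_i+\rho_ix_i}{x_i}-\ip rx\le4Cn\alpha$. In particular, $\|r_n\|\le5Cn\alpha$. Then \eqref{eq:near} gives $|g_{n,c}|\le5Cn+1\le n^2/32$ for all $c$.

Take the player $i$ and the $m$ indices from Lemma~\ref{lem:chain}(b). Each has $h_{i,c}=\bar\xi_{i,c}+\alpha g_{i,c}\le n^{-2}$, and hence $\ip{\phi_{i,c}}{x_i}\le2n^{-2}$. Thus
\[
\ip{\phi_{i,c}}{r_i+\rho_ix_i}\le-\frac\alpha4+2\delta+\frac{8C\alpha}n\le-\frac\alpha5 .
\]
Now \eqref{eq:bessel} gives $m\alpha^2/25\le18C^2\alpha^2$. This contradicts $m\ge500C^2$.

\emph{Step 4: Each query advances time by at most one.}
Pad the algorithm so that it makes queries $x^0,\dots,x^{N-2}$ and outputs $x^{N-1}$. Consider a simulated run, defined for every draw. To answer $x^t$, it sets to zero all entries of $h$ with $b_c\ge t$. It then computes $\bar\xi$, $t(x^t)\le t$, and \eqref{eq:model} from this modified $h$.

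That answer uses only the query and the vectors with $b_c\le t$. By induction, the simulated $x^t$ depends only on the algorithm's coins and the vectors with $b_c<t$. It is therefore independent of all vectors with $b_c\ge t$.

A uniform unit vector $\phi$ and an independent $v$ with $\|v\|\le1$ satisfy $\Pr(|\ip\phi v|>a)\le2\exp(-da^2/2)$. We have $\delta=\varepsilon^3/(2048n)$, so $d\delta^4\ge n/2048^4$, whereas $\ln(nN|\mathcal C|)=O(\ln^3n)$. By a union bound, with probability at least $0.99$ the draw is good and
\[
|\ip{\phi_{i,c}}{x_i^t}|\le\delta\qquad\text{for all }t<N\text{ and all }(i,c)\text{ with }b_c\ge t .
\]
On this event, the modification of $h$ changes nothing. The simulation then coincides with the run against $\hBR$, and $t(x^{N-1})<N$. Step 3 gives $R(x^{N-1})>C\varepsilon$. Averaging over the draw yields one good draw on which this happens with probability at least $0.99$ over the algorithm's coins.
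\end{proof}

Each block of $2m$ levels multiplies the required number of queries by $q=n^{\Omega(1/m)}$, but it shrinks the admissible $\varepsilon$ only by a factor $(\log n)^{O(m)}$. This imbalance makes the bound superpolynomial. The difficulty comes entirely from the model error. With the exact map, the contraction $x\mapsto\Pi_\X\BR(x)$ reaches residual $\varepsilon$ on the same games in $O((n/\varepsilon)\log(n/\varepsilon))$ steps.

\section{Analytical Example}

A planar game shows that the memoryless iteration of \cite{RMN} cannot replace \eqref{eq:iter}, even when $n=1$. Identify $\R^2$ with $\mathbb C$, let $\X_1$ be the unit disc, and use the costs \eqref{eq:game}. For $0<\varepsilon<1$, take
\[
\BR(x)=\bigl(1-\varepsilon+\mathrm i\sqrt{\varepsilon(1-\varepsilon)}\bigr)x,\qquad\hBR(x)=\BR(x)+\varepsilon x .
\]
Then $L_2=\sqrt{1-\varepsilon}$, so the dominance condition holds, and the model error is at most $\varepsilon$.

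The modeled gradient $\widehat G(x)$ is orthogonal to $x$. If it starts on the unit circle, the iteration $x\mapsto\Pi_{\X_1}(x-\alpha\widehat G(x))$ therefore stays there for every stepsize $\alpha$. On that circle $\ip{G(x)}x>0$, so $R(x)=\|G(x)\|=\sqrt\varepsilon$. The amplification is $\varepsilon^{-1/2}$. By contrast, Theorem~\ref{thm:upper} with $\gamma=1$ gives amplification at most $3$ in a number of queries polynomial in $1/\varepsilon$.

\section{Conclusion}

This paper bounded the cost of turning player-by-player model accuracy into player-by-player equilibrium accuracy when the reduced operator is monotone and Lipschitz. Amplification $2+\gamma$ is attainable with quasi-polynomially many queries. No constant amplification is attainable with polynomially many, even under strict dominance, although polylogarithmic amplification is. The results are asymptotic and concern worst-case model errors, and their constants are far from practical. Open questions include removing the factor $\log\log n$ between the exponents, finding the exact power of $\log n$ attainable with a polynomial budget, and treating coupled constraints.

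\end{document}
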